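\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Wd}[3]{\mathrm{d}_{#1}^{#2,#3}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\e}{\mathbf e}
\newcommand{\T}{\mathbf T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp sampling thresholds for the mutual coherence of Wigner D-functions and spherical harmonics on regular grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Wigner D-functions of bandwidth $B$ are sampled at $m$ elevations with equispaced cosines, the columns of equal orders give a lower bound on the mutual coherence. Bangun, Behboodi and Mathar stated that, for $m\ge (B+2)^2/10+1$, the largest unnormalized inner product among these columns belongs to the Legendre polynomials of degrees $B-3$ and $B-1$. We prove the corresponding statement for the normalized inner products, which define the coherence, and we find its sharp threshold $m=B^2/\kappa_1+O(B)$, where $\kappa_1\approx14.85$. Without normalization the sharp constant is $\kappa_0\approx4.47$, so the earlier statement needs a correction. For spherical harmonics, a number of samples linear in $B$ already forces the maximum to occur at order zero. Finally, we show that the bound is exactly the smallest achievable coherence on the sphere for $B\lesssim m\lesssim B^{3/2}/\log B$, whereas on the rotation group it can be raised by a factor of order $\sqrt B$ for $B^2\lesssim m\lesssim B^3$.
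\end{abstract}

\section{Introduction}
Antenna measurements, acoustics and geophysics all require the reconstruction of a band-limited function on the sphere $\mathbb S^2$ or on the rotation group $\SO(3)$ from few samples. Mechanical probes favour regular sampling patterns. The quality of such a pattern is commonly judged by the mutual coherence of its sensing matrix.

If two columns have the same orders, their inner product depends only on the elevations. The elevations therefore impose a lower bound on the coherence that no choice of the other angles can overcome. This paper answers two questions about this bound for elevations with equispaced cosines: which pair of columns determines it, and whether some sampling pattern attains it.

\subsection{Related Works}
Recovery guarantees for random samples are given in \cite{RW,BDWZ,BBM1}, and for samples drawn from an equiangular grid in \cite{VYW}. The equal-order bound was studied in \cite{BBM1}. Numerical optimization there reached the bound on the sphere but not on $\SO(3)$. A numerical optimization over all angles appears in \cite{BC}.

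The closest work is that of Bangun, Behboodi and Mathar \cite{BBM2}. Its Theorem~1 states that, for $m\ge(B+2)^2/10+1$, the largest \emph{unnormalized} equal-order inner product is that of $P_{B-3}$ and $P_{B-1}$. The normalized statement and the attainability of the bound are supported there by experiments, and we know of no later proof of either. The proof in \cite{BBM2} uses the monotonicity of sampled Legendre sums up to degree $2B-4$, while its Lemma~2 supplies this only up to degree $B-1$. We show that the unnormalized statement does fail with the constant $10$.

We take two ideas from \cite{BBM1,BBM2}: the expansion of products by angular momentum coupling, and the Bernoulli expansion of sampled Legendre sums. In our scaling the latter produces the function $\sum_r r^{-1}\sin(x/r)$ of Hardy and Littlewood \cite{HL}, whose relation to sums of Bessel functions is discussed in \cite{Kuz}. We also use Sonin's monotone majorant \cite[\S7.31]{Sz} and a localized form of Welch's argument \cite{We}.

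\subsection{Summary of Contributions}
\begin{itemize}
\item We identify the extremal pair for the normalized inner products. For large $B$ this takes about a third fewer samples than \cite{BBM2} assumes. The thresholds with and without normalization are both determined up to $O(B)$ (Theorem~\ref{th:sharp}).
\item For spherical harmonics, we prove that order zero dominates with linearly rather than quadratically many samples (Theorem~\ref{th:linear}).
\item We prove that the bound is attained exactly on the sphere in a strongly undersampled range. On $\SO(3)$ we give a lower bound that is larger by a factor of order $\sqrt B$ (Theorem~\ref{th:tight}).
\end{itemize}

\subsection{Notation}
The letters $c,C$ denote positive absolute constants that may change between occurrences. Implied constants are absolute unless a subscript indicates otherwise. For a degree $l$ we write $\ell=l+\frac12$ and $\lambda_l=l(l+1)$, and similarly $\ell_1,\ell_2$. Throughout, $M=m-1$ and $\tau=1/(2\pi M)$. The Bessel functions are $J_k$. The classical facts (S1)--(S5) that we use are stated in Section~\ref{sec:supp}.

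\section{Definitions and Problem Formulation}
\subsection{Wigner D-functions}
For integers $|k|,|n|\le l$, the Wigner D-function is
\[
\mathrm D_l^{k,n}(\theta,\phi,\chi)=\sqrt{\tfrac{2l+1}{8\pi^2}}\,e^{-ik\phi}\,\Wd lkn(\cos\theta)\,e^{-in\chi}.
\]
Here $\Wd lkn(\cos\theta)$ is the $(k,n)$ entry of the rotation by $\theta$ about the $y$-axis in the standard basis $|l,k\rangle$ of the spin-$l$ representation. Sign conventions that depend only on $(k,n)$ do not affect our results. For fixed orders, $\int_{-1}^1\Wd lkn\Wd{l'}kn\,dx=\delta_{ll'}/\ell$. The functions with $n=0$ are multiples of the spherical harmonics, and $\Wd l00=P_l$.

\subsection{Problem Formulation}
Let $B\ge3$. The matrix $\mathbf A_{\SO(3)}$ contains the samples of all $\mathrm D_l^{k,n}$ with $l<B$ at points $(\theta_p,\phi_p,\chi_p)$ that satisfy
\[
\cos\theta_p=\frac{2p-m-1}{m-1},\qquad p=1,\dots,m.
\]
Its $B^2$ columns with $n=0$ form $\mathbf A_{\mathbb S^2}$. The mutual coherence $\mu$ is the largest modulus of an inner product of two distinct normalized columns. Put
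\[
S^{k,n}_{l_1,l_2}=\sum_{p=1}^m\Wd{l_1}kn(\cos\theta_p)\Wd{l_2}kn(\cos\theta_p),\qquad
\rho^{k,n}_{l_1,l_2}=\frac{|S^{k,n}_{l_1,l_2}|}{(S^{k,n}_{l_1,l_1}S^{k,n}_{l_2,l_2})^{1/2}} .
\]
Maxima are taken over $0\le l_1<l_2<B$ and $|k|,|n|\le l_1$. For all azimuths and polarizations,
\[
\mu(\mathbf A_{\SO(3)})\ge\mu_{\rm LB}:=\max\rho^{k,n}_{l_1,l_2},\qquad
\mu(\mathbf A_{\mathbb S^2})\ge\mu_0:=\max\rho^{0,0}_{l_1,l_2}.
\]
We call $(l_1,l_2,k,n)=(B-3,B-1,0,0)$ the \emph{top pair}. In the variable $t=(1-\cos\theta)/2$ the nodes are $t_j=j/M$, $0\le j\le M$.

\subsection{Product of Wigner D-functions}
We use the Clebsch--Gordan series in matrix form. For $l_1\le l_2$, let $\e_k$, $|k|\le l_1$, be an orthonormal basis. Define a symmetric tridiagonal matrix $\T$ and a reflection $\mathbf\Pi$ by
\[
T_{k,k}=\lambda_{l_1}+\lambda_{l_2}-2k^2,\quad
T_{k,k+1}=\sqrt{\big(\ell_1^2-(k+\tfrac12)^2\big)\big(\ell_2^2-(k+\tfrac12)^2\big)},\quad
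\mathbf\Pi\e_k=(-1)^{l_1+l_2}\e_{-k}.
\]
\begin{proposition}[classical, see \cite{Ed}]\label{pr:CG}
There is a real orthonormal basis $\mathbf f_L$, $l_2-l_1\le L\le l_1+l_2$, with $\T\mathbf f_L=\lambda_L\mathbf f_L$, $\mathbf\Pi\mathbf f_L=(-1)^L\mathbf f_L$, and
\[
(-1)^{k-n}\Wd{l_1}kn(x)\Wd{l_2}kn(x)=\sum_L\ip{\e_k}{\mathbf f_L}P_L(x)\ip{\mathbf f_L}{\e_n}.
\]
\end{proposition}
Indeed, take $\e_k=|l_1,k\rangle\otimes|l_2,-k\rangle$ and $\mathbf f_L=|L,0\rangle$. Then $\T$ is the squared total angular momentum on the space of weight zero. The statement on $\mathbf\Pi$ is the reflection symmetry of the Clebsch--Gordan coefficients. Both sides of the last identity are the matrix element of a rotation between $\e_k$ and $\e_n$.

\section{Main Results}
The thresholds are expressed through the functions
\[
F(v,w)=\sum_{r\ge1}\frac1rJ_0\Big(\frac vr\Big)\sin\frac wr,\qquad F(s)=F(s,s),\qquad
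\Phi(s)=\sqrt s\,\Big(\frac\pi2+F(s)\Big).
\]
Let $u_0$ and $u_1$ be the first positive zeros of $F'$ and $\Phi'$, respectively, and put $\kappa_i=\pi u_i$. Numerically, $\kappa_0\approx4.47$ and $\kappa_1\approx14.85$. Lemma~\ref{le:one} proves $4.46<\kappa_0<4.5$ and $14.76<\kappa_1<14.96$.

\begin{theorem}\label{th:sharp}
There is an absolute constant $C$ such that the following holds for all $B\ge3$.
\begin{itemize}
\item[(a)] If $m\ge B^2/\kappa_1+CB$, the top pair is the unique maximizer of $\rho^{k,n}_{l_1,l_2}$, and
\[
\mu_{\rm LB}=\frac{4\Phi(u)}{\sqrt{\pi M}}\big(1+O(B/m)\big),\qquad u=\frac{(B-\frac52)(B-\frac12)}{\pi M}.
\]
If $B^2/15\le m\le B^2/\kappa_1-CB$, the top pair is not a maximizer.
\item[(b)] If $m\ge B^2/\kappa_0+CB$, the top pair is the unique maximizer of $|S^{k,n}_{l_1,l_2}|$. If $B^2/10\le m\le B^2/\kappa_0-CB$, it is not a maximizer.
\end{itemize}
\end{theorem}

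For all large $B$, part (a) covers the whole range $m\ge(B+2)^2/10+1$, in which the normalized statement was observed in \cite{BBM2}. Part (b) shows that the unnormalized statement fails at the lower end of that range.

Below the threshold the extremal degrees change. On the sphere, the extremal order stays the same for much smaller $m$.

\begin{theorem}\label{th:linear}
There is an absolute constant $C$ such that, for all $B\ge3$ and $m\ge CB$,
\[
\rho^{k,0}_{l_1,l_2}<\mu_0\qquad\text{whenever } 1\le|k|\le l_1<l_2<B .
\]
\end{theorem}

\begin{remark}\label{re:wigner}
This does not extend to $\SO(3)$. For every sufficiently small fixed $\varepsilon>0$ and $M=\lceil\varepsilon B^2\rceil$, we have $\mu_{\rm LB}>\mu_0$ for all large $B$. The proof is in Section~\ref{sec:remark}.
\end{remark}

The last theorem concerns the coherence of the full matrices.

\begin{theorem}\label{th:tight}
There are absolute constants $c,C>0$ with the following properties.
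\begin{itemize}
\item[(a)] Let $CB\le m\le cB^{3/2}/\log B$. If the azimuths are independent and uniform on $[0,2\pi)$, then $\mu(\mathbf A_{\mathbb S^2})=\mu_0$ with probability at least $1-1/B$. In particular, $\mu_0$ is exactly the minimum of the coherence over all azimuths.
\item[(b)] Let $B^2/15\le m\le cB^3$. Then $\mu_{\rm LB}\le CB/m$, but every choice of azimuths and polarizations has $\mu(\mathbf A_{\SO(3)})\ge cB^{3/2}/m$.
\end{itemize}
\end{theorem}

The next two sections state the estimates behind these theorems. The theorems are proved in Section~\ref{sec:main} and the estimates in Section~\ref{sec:lemmas}.

\section{Finite Sums of Wigner d-functions}\label{sec:sums}
Let $H(x)=\sum_{r\ge1}r^{-1}\sin(x/r)$ and $h=\frac12+\frac1\pi H$. Note that $|H^{(j)}|\le\zeta(j+1)$ for $j\ge1$. The first lemma evaluates the residual of \cite[Lemma~1]{BBM2} asymptotically.

\begin{lemma}\label{le:leg}
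If $\lambda_L\le UM$, then $\sum_pP_L(\cos\theta_p)=M\delta_{L0}+(1+(-1)^L)\,h(\tau\lambda_L)+O_U(1/M)$.
\end{lemma}

Thus the inner products are, up to a small error, entries of a function of $\T$. Near $k=0$ this matrix is almost Toeplitz, which leads to Bessel functions.

\begin{proposition}\label{pr:asym}
Let $B^2\le UM$ and $0\le l_1\le l_2\le B$. Put $E^{k,n}=(-1)^{k-n}\big(S^{k,n}_{l_1,l_2}-\frac M{2\ell_1}\delta_{l_1l_2}\big)$. Then
\begin{equation}\label{eq:op}
E^{k,n}=\ip{\e_k}{(\mathbf I+\mathbf\Pi)h(\tau\T)\e_n}+O_U(1/M),
\end{equation}
and in particular $E^{k,n}=O_U(1)$. If $l_1+l_2$ is odd, then $E^{k,0}=0$. If it is even, then
\begin{equation}\label{eq:bessel}
E^{k,0}=\delta_{k0}+\frac2\pi\sum_{r\ge1}\frac1rJ_k\Big(\frac vr\Big)\sin\Big(\frac wr+\frac{k\pi}2\Big)+O_U\Big(\frac{\ell_2}{\ell_1M}\Big),
\end{equation}
where $v=\ell_1\ell_2/(\pi M)$ and $w=(\ell_1^2+\ell_2^2)/(2\pi M)$.
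\end{proposition}

The following two lemmas locate the maxima of the limit functions.

\begin{lemma}\label{le:one}
We have $1.42\le u_0<1.43$ and $4.7<u_1<4.76$. Moreover:
\begin{itemize}
\item[(i)] $F(s)\le F(u_0)-c(s-u_0)^2$ on $[u_0,3.2]$, and $\Phi(s)\le\Phi(u_1)-c(s-u_1)^2$ on $[u_1,4.8]$.
\item[(ii)] If $0\le x\le2u\le9.6$, then $F(u)\ge0$ and $0\le h(x)\le1+\frac2\pi F(u)-c$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{le:two}
Let $0<v\le u$ and $0\le w-v\le(u-v)^2/(2u)$.
\begin{itemize}
\item[(i)] If $u\le u_1$, then $\sqrt v\,|\frac\pi2+F(v,w)|\le\Phi(u)-c(u_1-u)(u-v)/\sqrt u$.
\item[(ii)] If $u\le u_0$, then $|\frac\pi2+F(v,w)|\le\frac\pi2+F(u)-c(u_0-u)(u-v)$.
\end{itemize}
\end{lemma}

\section{Inequalities for Associated Legendre Functions}\label{sec:ineq}
Proposition~\ref{pr:asym} is not uniform when $m$ is much smaller than $B^2$, so that range needs other tools. For $0\le k\le l$ put
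\[
y(t)=\sqrt{2\ell}\,\Wd lk0(1-2t),\qquad q(t)=t(1-t),\qquad \cE(g)=\sum_{j=0}^Mg(t_j)-M\int g .
\]
Integrals without limits are over $t\in[0,1]$. We have $\int y^2=1$, and Legendre's equation reads
\begin{equation}\label{eq:ode}
(qy')'+Vy=0,\qquad V=\lambda_l-\frac{k^2}{4q}.
\end{equation}

\begin{lemma}\label{le:weights}
Let $\beta_0=2$, and $\beta_k=1$ for $k\ge1$.
\begin{itemize}
\item[(i)] $y^2\le C\sqrt\ell\,q^{-1/4}$.
\item[(ii)] If $G$ is a power series in $(1-2t)^2$ with nonnegative coefficients, then $\int Gy^2\le\frac{\beta_k}\pi\int Gq^{-1/2}$.
\item[(iii)] For $\eta\ge1$ let $W=(\eta^{-2}+q)^{-1}$, $I=\int Wy^2$ and $K=\int W\big(qy'^2+\frac{k^2}{4q}y^2\big)$. Then
\[
I\le2\beta_k\eta,\qquad K\le(\ell+\eta)^2I,\qquad \int W^2q|yy'|\le\eta(\ell+\eta)I .
\]
\end{itemize}
\end{lemma}

At order zero and degrees near $B$ of equal parity, the two poles contribute about $4B$ to an inner product. The next proposition shows that all other orders stay below this level. From now on $\varepsilon=M/B^2$.

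\begin{proposition}\label{pr:gap}
Let $B\le M\le B^2$. Let $y_1,y_2$ have a common order $k\ge1$ and degrees below $B$, possibly equal. Then $|\cE(y_1y_2)|\le(\frac72+C\varepsilon^{1/4})B$.
\end{proposition}

\begin{lemma}\label{le:zero}
Let $4B\le M\le B^2/14$ and $l<B$.
\begin{itemize}
\item[(i)] For $k=0$, $|\cE(y^2)|\le C\sqrt{MB}$.
\item[(ii)] $\mu_0\ge\frac{4B}M\big(1-\sqrt{2\varepsilon}-C\sqrt{B/M}\big)$.
\item[(iii)] For every order, $\sum_{j=1}^{M-1}y(t_j)^4\le C\sqrt B\,\big(M+BM^{1/4}\sqrt{\log M}\big)$.
\end{itemize}
\end{lemma}

\section{Numerical Results}
\subsection{Values of the limit functions}
Put $D(s)=2\sqrt s\,\Phi'(s)=\frac\pi2+F(s)+2sF'(s)$. By Bessel's integral,
\begin{equation}\label{eq:series}
F(s)=\frac1\pi\int_0^\pi H\big(s(1+\cos\gamma)\big)\,d\gamma=\sum_{n\text{ odd}}(-1)^{(n-1)/2}\zeta(n+1)\binom{2n}n\frac{(s/2)^n}{n!}.
\end{equation}
The $n$-th term is at most $2(2s)^n/n!$ in modulus, so the terms with $n\le41$ suffice to check Table~\ref{tab}. The proofs use its entries only to within $10^{-3}$. Values between the tabulated points are controlled by derivative bounds.

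\begin{table}[h]\centering
\begin{tabular}{r|rrr||r|rrr}
$s$&$F$&$F'$&$D$&$s$&$F$&$F'$&$D$\\\hline
0&0&1.645&1.571&2.5&1.146&$-0.068$&2.375\\
0.5&0.768&1.327&3.666&3&1.206&0.293&4.533\\
1&1.256&0.591&4.008&3.5&1.397&0.410&5.839\\
1.43&1.374&$-0.007$&2.923&4&1.555&0.174&4.522\\
1.5&1.370&$-0.080$&2.702&4.5&1.547&$-0.200$&1.318\\
2&1.253&$-0.302$&1.614&4.7&1.496&$-0.312$&0.134\\
2.25&1.184&$-0.227$&1.733&4.8&1.462&$-0.351$&$-0.332$
\end{tabular}
\caption{Values of the limit functions.}\label{tab}
\end{table}

\subsection{A small counterexample}
The failure in Theorem~\ref{th:sharp}(b) also occurs at small bandwidths. The values $B=12$ and $m=21$ satisfy $m\ge(B+2)^2/10+1$. The nodes are $\cos\theta_p=0,\pm0.1,\dots,\pm1$, and the Legendre recurrence gives
\[
S^{0,0}_{8,10}=1.8889\ldots>1.8510\ldots=S^{0,0}_{9,11}.
\]
This contradicts \cite[Theorem~1]{BBM2} as stated.

\section{Conclusions and Future Works}
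We have found the number of equispaced elevations at which the top pair ceases to determine the equal-order bound, both with and without normalization. On the sphere, order zero stays extremal down to linear sample sizes, and the bound is the exact optimum up to $m$ of order $B^{3/2}/\log B$. On the rotation group it is too small by a factor of order at least $\sqrt B$ in the range of Theorem~\ref{th:tight}(b).

The constants $c,C$ are effective, but we have not evaluated them, so the theorems give no numerical threshold for a specific small $B$. We also leave open whether the bound is attained on the sphere for $B^{3/2}\le m\le B^2$.

\section{Proofs of Main Theorems}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{th:sharp}]
In all the ranges considered, $B^2=O(M)$. By Proposition~\ref{pr:asym},
\begin{equation}\label{eq:norm}
\rho^{k,n}_{l_1,l_2}=\frac{2\sqrt{\ell_1\ell_2}}{M}\,\frac{|E^{k,n}|}{\sqrt{\nu_{l_1}\nu_{l_2}}},\qquad
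\nu_l:=\frac{2\ell}MS^{k,n}_{l,l}=1+O(B/M).
\end{equation}
In Steps 1--3 we assume $B\ge B_0$, where $B_0$ is a large absolute constant. Put $a=B-\frac52$ and $b=B-\frac12$, so that $u=ab/(\pi M)\le4.8$.

\emph{Step 1: zero orders.} Only pairs with $l_1+l_2$ even matter. Put $\Delta=(a-\ell_1)+(b-\ell_2)$ and $\delta=u-v$. Both summands of $\Delta$ are nonnegative integers, and $\Delta=0$ only for the top pair. We have
\[
a\Delta/2\le\pi M\delta\le b\Delta,\qquad \ell_2/\ell_1=O(\Delta+1).
\]
Also $\ell_2-\ell_1\le b-\ell_1\ell_2/b=2+\pi M\delta/b$. Hence
\begin{equation}\label{eq:dom}
0\le w-v=\frac{(\ell_2-\ell_1)^2}{2\pi M}\le\frac{\delta^2}{2u}+O\Big(\frac{\Delta+1}M\Big).
\end{equation}
By \eqref{eq:bessel}, $\nu_l=1+\frac{2\ell}M\big(1+\frac2\pi F(\frac{\ell^2}{\pi M})\big)+O(B/M^2)$ at order zero. This changes by $O(1/M)$ when $l$ changes by one. With $Z=\frac14\sqrt{\pi M\nu_{B-3}\nu_{B-1}}$, formulas \eqref{eq:bessel} and \eqref{eq:norm} therefore give
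\begin{equation}\label{eq:cmp}
\begin{aligned}
Z\rho^{0,0}_{l_1,l_2}&=\sqrt v\,|\tfrac\pi2+F(v,w)|+O\big(\sqrt u\,(\Delta+1)/M\big),\\
\tfrac\pi2|S^{0,0}_{l_1,l_2}|&=|\tfrac\pi2+F(v,w)|+O\big((\Delta+1)/M\big).
\end{aligned}
\end{equation}
Since $|\partial_wF|\le\zeta(2)$, we may decrease $w$ by the error term of \eqref{eq:dom} without affecting \eqref{eq:cmp}. Then Lemma~\ref{le:two} applies, and the top pair has $v=w=u$.

Let $\Delta\ge1$ and $m\ge B^2/\kappa_1+CB$. Then $u_1-u\ge u_1(CB-1)/M\ge CB/M$, and $\delta/u\ge\Delta/(2B)$. Thus
\[
Z\big(\rho^{0,0}_{B-3,B-1}-\rho^{0,0}_{l_1,l_2}\big)\ge\big(cC-O(1)\big)\sqrt u\,\Delta/M>0
\]
if $C$ is large. If $m\ge B^2/\kappa_0+CB$, then $u_0-u\ge u_0(1-B^2/(\kappa_0M))\ge c\min(1,C/B)$. Thus
\[
|S^{0,0}_{B-3,B-1}|-|S^{0,0}_{l_1,l_2}|\ge\big(c\min(B,C)-O(1)\big)\Delta/M>0
\]
if $B_0$ and $C$ are large.

\emph{Step 2: other orders.} Put $\xi=1+\frac2\pi F(u)\ge1$. The top pair has $E^{0,0}=\xi+O(1/M)$. For any pair of degrees, the spectrum of $\tau\T$ lies in $[0,2u+O(1/B)]$. By Lemma~\ref{le:one}(ii), the spectrum of $h(\tau\T)$ is within $O(1/B)$ of $[0,\xi-c]$. The projection $\mathbf P=(\mathbf I+\mathbf\Pi)/2$ commutes with $\T$, so
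\[
E^{k,n}=2\ip{\mathbf P\e_k}{h(\tau\T)\mathbf P\e_n}+O(1/M),\qquad \|\mathbf P\e_k\|^2=\tfrac12\ \text{ for }k\ne0 .
\]
If $k,n\ne0$, this gives $|E^{k,n}|\le\xi-c+O(1/B)$. If exactly one order vanishes, then $\mathbf P\e_k\perp\mathbf P\e_n$. Replacing $h$ by $h-\xi/2$ then gives $|E^{k,n}|\le\xi/\sqrt2+O(1/B)$. These gaps survive the normalization \eqref{eq:norm}, because $\ell_1\ell_2\le ab\,(1+O(1/B))$.

\emph{Step 3: sharpness.} The two failure ranges are empty unless $B$ is at least of order $C$, so we may assume $B\ge B_0$. In the range of (a), $u_1+C/B\le u\le4.8$. Along the pairs $(l,l+2)$, the parameter $v$ increases in steps of size $O(1/B)$, and $w-v=O(1/M)$. Choose such a pair with $u_1-O(1/B)\le v\le u_1$. Then $\Phi(v)=\Phi(u_1)-O(B^{-2})$ and $\Delta/M=O(\delta/B)$. By \eqref{eq:cmp} and Lemma~\ref{le:one}(i),
\[
Z\big(\rho^{0,0}_{l,l+2}-\rho^{0,0}_{B-3,B-1}\big)\ge c(u-u_1)^2-O\big((u-u_1)/B+B^{-2}\big)>0
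\]
for large $C$. In the range of (b), $u_0+C/B\le u\le3.2$. The same argument applies with $F$, $u_0$ and the second line of \eqref{eq:cmp}.

\emph{Step 4: bounded $B$.} Fix $3\le B<B_0$ and let $M\to\infty$. Since $h(x)=\frac12+\frac\pi6x+O(x^3)$, formula \eqref{eq:op} gives $|E^{k,n}|\le\frac12+o(1)$ for $(k,n)\ne(0,0)$. For even $l_1+l_2$, the Euler--Maclaurin formula and $P_l'(1)=\lambda_l/2$ give
\[
S^{0,0}_{l_1,l_2}=1+\frac{\lambda_{l_1}+\lambda_{l_2}}{6M}+O_B(M^{-3}).
\]
Moreover, $\ell_1\ell_2\le3ab<4ab$ for all pairs, and $\ell_1\ell_2<ab$ for the pairs of even sum other than $(B-3,B-1)$. So the top pair is the unique maximizer of both quantities for large $M$. Enlarging $C$ covers these finitely many $B$.

Finally, the formula for $\mu_{\rm LB}$ follows from \eqref{eq:bessel} and \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Since $\Wd l{-k}0=\pm\Wd lk0$, we may take $k\ge1$. If $\varepsilon\ge1/14$, the claim follows from Theorem~\ref{th:sharp}(a) for large $C$, because $\kappa_1>14$.

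Next fix a small absolute $\varepsilon_0>0$ and let $\varepsilon\le\varepsilon_0$. Apply Proposition~\ref{pr:gap} to the inner product and to both norms, and use Lemma~\ref{le:zero}(ii). For large $C$ this gives
\[
\rho^{k,0}_{l_1,l_2}\le\frac{3.6B}{M-3.6B}<\frac{3.8B}M\le\mu_0 .
\]

It remains to treat $\varepsilon_0\le\varepsilon\le1/14$. By (S2),
\[
|J_k(v/r)|/r\le g(r):=\min\big(v/(2r^2),\,0.786\,v^{-1/3}r^{-2/3}\big).
\]
The function $g$ decreases, and $\int_0^\infty g=2x_0<2.81$, where $x_0=1.572^{3/4}$. For $v\ge x_0$ we get
\[
\sum_rg(r)\le g(1)+\int_1^\infty g\le2.81-1.572\,v^{-1/3}.
\]
For $v\le x_0$ the sum is at most $\zeta(2)x_0/2<1.16$. Since $v\le1/(\pi\varepsilon)$, in both cases $\frac1\pi\sum_rg(r)\le0.9-0.73\,\varepsilon^{1/3}$. By \eqref{eq:bessel} and \eqref{eq:norm} with $U=1/\varepsilon_0$,
\[
\rho^{k,0}_{l_1,l_2}\le\frac{4B}M\big(0.9-0.73\,\varepsilon^{1/3}+O(B/M)\big).
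\]
The function $\sqrt{2\varepsilon}-0.73\,\varepsilon^{1/3}$ increases wherever it is positive, and it is below $0.08$ at $\varepsilon=1/14$. Lemma~\ref{le:zero}(ii) now gives the claim for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight}]
In both parts the hypothesis forces $B$ to be large if $c$ is small.

(a) Scale the columns to have entries $y(t_j)e^{-ik\phi_j}$, up to sign. For large $C$, Proposition~\ref{pr:gap} and Lemma~\ref{le:zero} show that all squared norms are at least $M/2$ and that $\mu_0\ge3B/M$. By Theorem~\ref{th:linear}, it suffices to show that every inner product $X$ of two columns with different orders satisfies $|X|\le B$.

At least one of the two orders is nonzero, so the poles do not contribute to $X$. The remaining terms are independent and have mean zero. By Cauchy--Schwarz and Lemma~\ref{le:zero}(iii), the sum of their squared moduli is
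\[
\Sigma=O\big(\sqrt B\,M+B^{15/8}\sqrt{\log B}\big).
\]
For small $c$ this is at most $B^2/(24\log B)$. Applying (S5) to the real and imaginary parts gives $\Pr(|X|>B)\le4e^{-B^2/(4\Sigma)}\le4B^{-6}$. A union bound over fewer than $B^4/2$ pairs proves (a).

(b) The bound on $\mu_{\rm LB}$ follows from \eqref{eq:norm}. For an integer $1\le Q\le B/2$, select the columns with $B/2\le l<B$ and $l-Q<k,n\le l$. There are $N'\ge BQ^2/3$ of them. Normalize them and collect them in a matrix $\mathbf G$. By (S4) and Proposition~\ref{pr:asym}, each column $\mathbf a$ of $\mathbf G$ satisfies
\[
\sum_jt_j|a_j|^2=\frac12\Big(1-\frac{kn}{\lambda_l}\Big)+O(B/M)\le C_1Q/B .
\]
At least half of its energy therefore lies in the rows with $t_j\le2C_1Q/B$. There are $m'\le C_2MQ/B$ such rows, and the corresponding diagonal entries of $\mathbf G\mathbf G^*$ sum to at least $N'/2$. Hence
\[
N'+N'^2\mu^2\ge\|\mathbf G^*\mathbf G\|_F^2=\|\mathbf G\mathbf G^*\|_F^2\ge\frac{N'^2}{4m'},
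\qquad\text{so}\qquad \mu^2\ge\frac B{4C_2MQ}-\frac3{BQ^2}.
\]
Take $Q=\lceil24C_2M/B^2\rceil=O(M/B^2)$, which is at most $B/2$ for small $c$. Then $\mu^2\ge B/(8C_2MQ)$, and this is at least a constant multiple of $B^3/M^2$.
\end{proof}

\section{Proofs of Lemmas and Propositions}\label{sec:lemmas}
\subsection{Proofs for Section~\ref{sec:sums}}
\begin{proof}[Proof of Lemma~\ref{le:leg}]
We have $P_L(1-2t)=\sum_n(-t)^n\varpi_n/n!^2$, where $\varpi_n=\prod_{i<n}(\lambda_L-\lambda_i)_+$. The Euler--Maclaurin formula is exact for polynomials. By symmetry, the contribution of $t=1$ is $(-1)^L$ times that of $t=0$. Expressing the Bernoulli numbers through $\zeta$, the latter equals
\[
\frac12+\frac1\pi\sum_{n\text{ odd}}(-1)^{(n-1)/2}\zeta(n+1)\frac{\tau^n\varpi_n}{n!}.
\]
With $\lambda_L^n$ in place of $\varpi_n$, this is the Taylor series of $h(\tau\lambda_L)$. The inequality $\prod(1-x_i)_+\ge1-\sum x_i$ for $x_i\ge0$ gives $0\le\lambda_L^n-\varpi_n\le n^3\lambda_L^{n-1}$. The replacement therefore costs $O\big(\tau\sum_nn^3(\tau\lambda_L)^{n-1}/n!\big)=O_U(\tau)$.
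\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:asym}]
Sum the identity of Proposition~\ref{pr:CG} over the nodes and apply Lemma~\ref{le:leg}. The term $M\delta_{L0}$ gives $M$ times the mean of the product, which is the term subtracted in $E^{k,n}$. Since $\sum_L|\ip{\e_k}{\mathbf f_L}\ip{\mathbf f_L}{\e_n}|\le1$, we obtain \eqref{eq:op}.

Let $n=0$. For odd $l_1+l_2$ the product is an odd function, so its sum vanishes. For even $l_1+l_2$ we have $(\mathbf I+\mathbf\Pi)\e_0=2\e_0$. Extend $\T$ to square-summable sequences on $\mathbb Z$ by $\T\e_k=(\ell_1^2+\ell_2^2)\e_k$ for $|k|>l_1$. Let $\T_0$ be the tridiagonal Toeplitz matrix with diagonal $\ell_1^2+\ell_2^2$ and off-diagonal $\ell_1\ell_2$. For every $k$,
\[
\ell_1\ell_2\big(1-(k+\tfrac12)^2/\ell_1^2\big)\le T_{k,k+1}\le\ell_1\ell_2 .
\]
So the entries in column $k$ of $\T-\T_0$ are $O((1+k^2)\ell_2/\ell_1)$.

The entries of $e^{is\T_0}\e_0$ are the Fourier coefficients of $\exp\big(is(\ell_1^2+\ell_2^2+2\ell_1\ell_2\cos\gamma)\big)$, namely
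\[
z_k=i^kJ_k(2s\ell_1\ell_2)\,e^{is(\ell_1^2+\ell_2^2)}.
\]
For $0\le s\le\tau$, Parseval's identity gives $\sum_k(1+k^2)^2|z_k|^2=O_U(1)$. By Duhamel's formula,
\[
\|(e^{is\T}-e^{is\T_0})\e_0\|\le\int_0^s\|(\T-\T_0)e^{is'\T_0}\e_0\|\,ds'=O_U(s\ell_2/\ell_1).
\]
Take imaginary parts at $s=\tau/r$, multiply by $2/(\pi r)$ and sum over $r$. This proves \eqref{eq:bessel}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:one}]
The integral in \eqref{eq:series} gives $|F''|\le\frac32\zeta(3)<1.804$ and $|F'''|\le\frac52\zeta(4)<2.706$. Hence $|D''|=|5F''+2sF'''|\le9.02+5.42s$. It also shows that $F$ is concave on $[0,\pi/2]$, because $H''\le0$ on $[0,\pi]$.

If $|g''|\le A$ on $[s_1,s_2]$, then $g$ differs from its chord by at most $A(s-s_1)(s_2-s)/2$. Moreover, $g'$ differs from the slope of the chord by at most $A(s_2-s_1)/2$. Applying this to $g=D,F',F$ between consecutive points of Table~\ref{tab} gives
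\begin{gather}
D\ge1.41\text{ on }[0,3],\qquad D\ge3.5\text{ on }[3,4],\label{eq:n1}\\
D\ge2.3(4.8-s)\text{ on }[3,4.5],\qquad D'\le-2.3\text{ on }[4.5,4.8],\label{eq:n2}\\
F'\ge\zeta(2)\big(1-\tfrac s{1.43}\big)\text{ on }[0,1],\qquad F''\le-0.8\text{ on }[1,1.5],\qquad F'\le-0.06\text{ on }[1.5,2],\label{eq:n3}\\
F\le1.34\text{ on }[2,3.2],\qquad F\ge1.08\text{ on }[1,4],\qquad F\ge1.4\text{ on }[4,4.8].\label{eq:n4}
\end{gather}
For the first inequality of \eqref{eq:n3} on $[0,0.5]$ we use instead $F'(s)\ge\zeta(2)-1.353s^2$, which follows from $F''(0)=0$.

These bounds, together with the values $F'(1.43)$ and $D(4.7)$, give the stated intervals for $u_0$ and $u_1$. They also give (i), since $F(u_0)>1.37$.

For (ii), $F\ge0$ follows from \eqref{eq:n3} and \eqref{eq:n4}. On $[0,9.6]$ the terms of $H$ with $r\ge4$ are nonnegative, so $H\ge-1-\frac12-0.02>-\pi/2$. It remains to show $H(x)\le\frac\pi2+2F(u)-c$. For $u\le1$, \eqref{eq:n3} gives
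\[
H(x)-2F(u)\le2\zeta(2)u-2F(u)\le\zeta(2)/1.43<1.2 .
\]
For $u\ge1$ we combine \eqref{eq:n4} with $H(x)\le\sum_{r\le8}r^{-1}+x\sum_{r>8}r^{-2}\le2.718+0.118x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:two}]
We may assume $v<u$.

(i) By (S2), $\sqrt v\,|\partial_wF|\le\Gamma(v):=0.8+0.645\sqrt v$. By \eqref{eq:n1} and \eqref{eq:n2}, $D(s)\ge c(u_1-s)$ on $[0,u_1]$. Hence $\Phi(u)-\Phi(v)\ge c(u_1-u)(u-v)/\sqrt u$, and it suffices to prove
\begin{equation}\label{eq:goal}
\Gamma(v)\frac{(u-v)^2}{2u}\le(1-c)\big(\Phi(u)-\Phi(v)\big).
\end{equation}

Suppose $v\ge3$. Then $\Gamma(v)\le1.11\sqrt v$, so the left side is at most $1.11\int_v^u(u-s)s^{-1/2}ds$. By \eqref{eq:n2}, $\Phi'(s)\ge1.15(u-s)s^{-1/2}$ on $[v,u]$, and \eqref{eq:goal} follows.

Suppose $u\le3$, and put $x=\sqrt{v/u}$. Then $\Gamma(v)\le0.96(1+x)$. Since $(1-x)(1+x)^3\le27/16$, the left side is at most
\[
0.48\sqrt3\,(1-x)(1+x)^3(\sqrt u-\sqrt v)\le1.403(\sqrt u-\sqrt v).
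\]
By \eqref{eq:n1}, $\Phi(u)-\Phi(v)\ge1.41(\sqrt u-\sqrt v)$, and \eqref{eq:goal} follows.

Suppose $v<3<u$. We start from \eqref{eq:goal} for the pair $(v,3)$. We have $\Gamma(v)\le1.204+0.258v$, and hence
\[
\Gamma(v)(1-v^2/4.8^2)\le1.204+0.258v-0.052v^2<1.54 .
\]
The derivative of the left side in $u$ is $\frac12\Gamma(v)(1-v^2/u^2)$. So from $3$ to $u$ the left side grows by at most $0.77(u-3)$. On the other hand, $\Phi(u)-\Phi(3)\ge0.79(u-3)$. For $u\le4$ this follows from \eqref{eq:n1}, and for $u\ge4$ from $\Phi(4)-\Phi(3)>1.43$. This proves \eqref{eq:goal}.

(ii) Here $v\le w\le u<\pi/2$. Suppose $v\ge1$. Between $(v,v)$ and $(v,w)$ we have $|\partial_wF|\le0.8\cos1+0.645<1.08$. Thus
\[
|F(v,w)-F(v)|\le1.08\int_v^u(1-s/u)\,ds .
\]
By \eqref{eq:n3}, $F'(s)\ge0.8(u_0-s)\ge1.13(1-s/u)$ on $[v,u]$, and the claim follows.

Suppose $v\le1$. By \eqref{eq:n3}, the function $F(1.43)-F(v)-\zeta(2)(1.43-v)^2/2.86$ is nonincreasing on $[0,1]$. It exceeds $0.009$ at $v=1$. By concavity,
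\[
\frac{F(u)-F(v)}{u-v}\ge\frac{F(1.43)-F(v)}{1.43-v}\ge\zeta(2)\frac{1.43-v}{2.86}+0.006\ge\zeta(2)\frac{u-v}{2u}+0.006 .
\]
Since $|\partial_wF|\le\zeta(2)$, the claim follows again.
\end{proof}

\subsection{Proofs for Section~\ref{sec:ineq}}
\begin{proof}[Proof of Lemma~\ref{le:weights}]
(i) In (S3) we have $\sin(\gamma/2)=\sin\theta\sin(\varphi/2)$, and hence $\sin\gamma\ge\sin\theta\sin\varphi$. By (S1), $\Wd lk0(\cos\theta)^2\le C(\ell\sin\theta)^{-1/2}$. Since $\sin\theta=2\sqrt q$, this is the claim.

(ii) For $k=0$, (S1) gives $y^2\le2/(\pi\sqrt q)$. For $k\ge1$ and $n=0$, the recurrence (S4) has zero diagonal and coefficients $0\le\alpha_l\le\frac12$. The moment $\int(1-2t)^{2i}y^2$ is therefore a sum over at most $\binom{2i}i$ closed paths, each of weight at most $4^{-i}$. Finally, $\binom{2i}i4^{-i}=\frac1\pi\int(1-2t)^{2i}q^{-1/2}$.

(iii) Since $4q=1-(1-2t)^2$, part (ii) applies to every positive power of $W$. It gives $I\le\beta_k\eta(\eta^{-2}+\frac14)^{-1/2}\le2\beta_k\eta$. Multiplying \eqref{eq:ode} by $Wy$ and integrating gives $K=\lambda_lI-\int W'qyy'$. Now $|W'|\le W^2$ and $W\sqrt q\le\eta/2$, so
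\[
\int W^2q|yy'|\le\tfrac\eta2\sqrt{IK},\qquad K\le\ell^2I+\tfrac\eta2\sqrt{IK}.
\]
Hence $\sqrt{K/I}\le\ell+\eta/2$, and both remaining claims follow.
\end{proof}

Put $\cT=[1/M,1-1/M]$. On $\cT$ we have $q\ge1/(2M)$. For $l<B$, Lemma~\ref{le:weights}(i) gives
\begin{equation}\label{eq:sup}
y^2\le\Omega:=C\sqrt B\,M^{1/4}=C\varepsilon^{1/4}B\quad\text{on }\cT .
\end{equation}
For absolutely continuous $G\ge0$, comparing each sample with the mean over the next cell gives
\begin{equation}\label{eq:riem}
\sum_{j=1}^{M-1}G(t_j)\le M\int G+\int_{\cT}|G'|+\max_{\cT}G .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:gap}]
We use Lemma~\ref{le:weights}(iii) with $\eta=3M/B=3\varepsilon B$. Put $\sigma=\eta^{-2}$ and $\psi=\sigma W$, so that $1-\psi=qW$. The product $f=y_1y_2$ is a polynomial that vanishes at $0$ and $1$. We split it as $f=qWf+\psi f$.

\emph{The part away from the poles.} For $g=qWf$, the error formula of the trapezoidal rule is
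\[
\cE(g)=\frac1{2M}\int\{Mt\}(1-\{Mt\})\,g'',
\]
where $\{\cdot\}$ is the fractional part. Since $g'(0)=g'(1)=0$, we may subtract $\frac18$ from $\{Mt\}(1-\{Mt\})$. Hence $|\cE(g)|\le\frac1{16M}\int|g''|$. By \eqref{eq:ode},
\[
g''=-\psi''f+(qW'-\psi')f'+W\Big(2qy_1'y_2'+\frac{k^2}{2q}f-(\lambda_{l_1}+\lambda_{l_2})f\Big).
\]
By Cauchy--Schwarz, the last term has $L^1$ norm at most
\[
2\sqrt{K_1K_2}+2B^2\sqrt{I_1I_2}\le8\eta(B+\eta)^2 .
\]
Since $|\psi''|\le4\eta^2W$, the first term has norm at most $8\eta^3$. For the middle term, $|qW'-\psi'|\le2W$. By (S3), $\int y_2^2/q\le4B$, and therefore
\[
\int W|y_1'y_2|\le\sqrt{K_1}\,\Big(\eta^2\int y_2^2/q\Big)^{1/2}=O\big((B\eta)^{3/2}\big).
\]
The same bound holds with the indices exchanged. Altogether $\int|g''|\le8\eta B^2(1+O(\sqrt\varepsilon))$, so
\begin{equation}\label{eq:outer}
|\cE(qWf)|\le\big(\tfrac32+O(\sqrt\varepsilon)\big)B .
\end{equation}

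\emph{The polar part.} Let $y$ be $y_1$ or $y_2$. We have $M\int\psi y^2=M\sigma I\le\frac23B$. We claim that
\begin{equation}\label{eq:inner}
\sum_{j=1}^{M-1}(\psi y^2)(t_j)\le\big(\tfrac43+O(\varepsilon^{1/4})\big)B .
\end{equation}
Since $|f|\le(y_1^2+y_2^2)/2$, this gives $|\cE(\psi f)|\le(2+O(\varepsilon^{1/4}))B$. Together with \eqref{eq:outer}, it proves the proposition.

If $\ell\le\varepsilon^{3/4}B$, apply \eqref{eq:riem} to $G=\psi y^2$. We have $0\le\psi\le1$ and $\int|\psi'|\le2$. By \eqref{eq:sup}, the last two terms of \eqref{eq:riem} are at most
\[
3\Omega+2\sigma\sqrt{2M}\sqrt{IK}=O\big(\Omega+\sqrt M(\ell+\eta)/\eta\big)=O(\varepsilon^{1/4}B).
\]
This proves \eqref{eq:inner} in this case.

If $\ell>\varepsilon^{3/4}B$, we use Sonin's majorant. The polynomial $y^2$ is symmetric about $\frac12$. Let $t_*\in(0,\frac12]$ be its first positive critical point. Then $y^2$ increases on $[0,t_*]$ and $y'(t_*)=0$. By \eqref{eq:ode}, $\int_0^{t_*}(qy'^2-Vy^2)=0$. Since $V$ increases on $(0,\frac12]$, it is positive on $[t_*,\frac12]$. Define
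\[
R=y^2\ \text{ on }[0,t_*],\qquad R=y^2+qy'^2/V\ \text{ on }[t_*,\tfrac12],\qquad R(1-t)=R(t).
\]
On $[t_*,\frac12]$ we have $R'=-\lambda_lq'(y'/V)^2\le0$. So $R$ is continuous and unimodal on each half interval, and $y^2\le R\le y(t_*)^2$. The function $G=\psi\min(R,\Omega)$ majorizes $\psi y^2$ on $\cT$ and has total variation at most $6\Omega$. By \eqref{eq:riem}, the sum in \eqref{eq:inner} is at most $M\int\psi R+7\Omega$.

It remains to bound $\int\psi R$. Since $yy'$ vanishes at $t_*$ and $\frac12$, integration by parts gives
\[
\int_{t_*}^{1/2}\frac\psi Vqy'^2=\int_{t_*}^{1/2}\psi y^2-\int_{t_*}^{1/2}\Big(\frac\psi V\Big)'qyy' .
\]
With $q_*=k^2/(4\lambda_l)$, we have the partial fraction decomposition
\[
\frac\psi V=\frac\sigma{\lambda_l(\sigma+q_*)}\Big(\psi+\frac{q_*}{q-q_*}\Big).
\]
The first summand contributes at most $\frac\sigma{\lambda_l}\int_0^{1/2}W^2q|yy'|$. The second contributes a positive multiple of $\int_{t_*}^{1/2}\omega\,(y^2)'$, where $\omega=qq'/(q-q_*)^2$. The function $\omega$ decreases on $[t_*,\frac12]$ and vanishes at $\frac12$. Hence this integral equals
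\[
\int_{t_*}^{1/2}(-\omega')\big(y^2-y(t_*)^2\big)\le0 .
\]
By symmetry and Lemma~\ref{le:weights}(iii), $\int\psi R\le\sigma I\,\big(2+\eta(\ell+\eta)/\lambda_l\big)$. Since $\eta/\ell\le3\varepsilon^{1/4}$ and $\lambda_l\ge\frac89\ell^2$, this proves \eqref{eq:inner}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:zero}]
(i) The poles contribute $4\ell$. By (S1), the other nodes within distance $B/M$ of the endpoints contribute $O(\sqrt{MB})$, and so does the corresponding part of $M\int y^2$. On the remaining cells $q\ge B/(2M)$. There the sum and the integral differ by at most the variation of $y^2$. This is at most $2\sqrt{2M/B}\,\ell$, because $\int qy'^2=\lambda_l$.

(ii) Let $Q=\lceil\sqrt{M/8}\rceil$. Let $\mathbf a_l$ be the normalized sample vectors of $P_l$ for the $Q$ degrees $B-1,B-3,\dots,B-2Q+1$. These degrees satisfy $\ell\ge B(1-\sqrt{\varepsilon/2})-\frac12$. Let $\mathbf z$ be the unit vector with entries $1/\sqrt2$ at $t=0$ and $(-1)^{B-1}/\sqrt2$ at $t=1$. Then $\ip{\mathbf a_l}{\mathbf z}>0$, and by (i), $\ip{\mathbf a_l}{\mathbf z}^2\ge4\ell/(M+C\sqrt{MB})$. Moreover,
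\[
Q^2\min_l\ip{\mathbf a_l}{\mathbf z}^2\le\Big\|\sum_l\mathbf a_l\Big\|^2\le Q+Q^2\mu_0 .
\]
The claim follows because $1/Q\le\frac{4B}M\sqrt{\varepsilon/2}$ and $1/B\le\sqrt{B/M}$.

(iii) Take $\eta=\sqrt M\le B$, so that $qW\ge\frac13$ on $\cT$. By Lemma~\ref{le:weights}(i), $y^4\le C\sqrt B\,G$ on $\cT$, where $G=W^{1/4}y^2$. Parts (ii) and (iii) of that lemma give
\[
\int G\le C,\qquad\int W^{1/2}y^2\le C\log M,\qquad\int_{\cT}y'^2\le3K\le CB^2\sqrt M .
\]
By \eqref{eq:sup} and Cauchy--Schwarz,
\[
\int_{\cT}|G'|+\max_{\cT}G\le3M^{1/4}\Omega+CBM^{1/4}\sqrt{\log M}.
\]
Since $M^{1/4}\Omega=O(M)$, the claim follows from \eqref{eq:riem}.
\end{proof}

\subsection{A remark on the rotation group}\label{sec:remark}
We prove Remark~\ref{re:wigner}. Hardy and Littlewood \cite{HL} showed that $H$ is unbounded above on $(0,\infty)$. Fix $x>0$ with $h(x)>5$, fix $\varepsilon\le1/(20\pi x)$, and let $B\to\infty$ with $M=\lceil\varepsilon B^2\rceil$.

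Take $l_2=B-1$ and $k=n=l_1=\lfloor B\sqrt{1-2\pi\varepsilon x}\rfloor$. Then $\tau T_{k,k}\to x$ and $T_{k-1,k}=O(B^{3/2})$, so $\|(\tau\T-x)\e_k\|\to0$. Since $h$ is Lipschitz, \eqref{eq:op} gives $E^{k,k}\to h(x)$. By \eqref{eq:norm}, $\mu_{\rm LB}>9B/M$ for large $B$.

On the other hand, (S2) gives $\sqrt v\,|F(v,w)|\le\sum_rr^{-1/2}\min(1,w/r)\le4\sqrt w$. Since $v\le w\le B^2/(\pi M)$, formulas \eqref{eq:bessel} and \eqref{eq:norm} give $\mu_0\le(2+16/\pi+o(1))B/M<8B/M$. \qed

\begin{thebibliography}{99}
\bibitem{RW} H.~Rauhut and R.~Ward, ``Sparse recovery for spherical harmonic expansions,'' \emph{Proc. SampTA}, 2011.
\bibitem{BDWZ} N.~Burq, S.~Dyatlov, R.~Ward, and M.~Zworski, ``Weighted eigenfunction estimates with applications to compressed sensing,'' \emph{SIAM J. Math. Anal.}, vol.~44, 2012.
\bibitem{BBM1} A.~Bangun, A.~Behboodi, and R.~Mathar, ``Sensing matrix design and sparse recovery on the sphere and the rotation group,'' \emph{IEEE Trans. Signal Process.}, 2020, arXiv:1904.11596.
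\bibitem{VYW} M.~A. Valdez, A.~J. Yuffa, and M.~B. Wakin, ``On-grid compressive sampling for spherical field measurements in acoustics,'' \emph{J. Acoust. Soc. Am.}, 2022.
\bibitem{BC} A.~Bangun and C.~Culotta-L\'opez, ``Optimizing sensing matrices for spherical near-field antenna measurements,'' arXiv:2206.02181.
\bibitem{BBM2} A.~Bangun, A.~Behboodi, and R.~Mathar, ``Tight bounds on the mutual coherence of sensing matrices for Wigner D-functions on regular grids,'' arXiv:2010.02344, version of October 2020.
\bibitem{HL} G.~H. Hardy and J.~E. Littlewood, ``Notes on the theory of series (XX): On Lambert series,'' \emph{Proc. London Math. Soc.}, vol.~41, 1936.
\bibitem{Kuz} A.~Kuznetsov, ``Asymptotic approximations to the Hardy--Littlewood function,'' arXiv:1204.2012.
\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. Amer. Math. Soc., 1975.
\bibitem{We} L.~Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
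\bibitem{Ed} A.~R. Edmonds, \emph{Angular Momentum in Quantum Mechanics}. Princeton Univ. Press, 1974.
\bibitem{Lo} L.~Lorch, ``Alternative proof of a sharpened form of Bernstein's inequality for Legendre polynomials,'' \emph{Applicable Anal.}, vol.~14, 1983.
\bibitem{La} L.~J. Landau, ``Bessel functions: monotonicity and bounds,'' \emph{J. London Math. Soc.}, vol.~61, 2000.
\bibitem{Ho} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\section{Supplementary Materials}\label{sec:supp}
The following classical results are used in the proofs.
\begin{itemize}
\item[(S1)] The sharpened Bernstein inequality \cite{Lo}: $P_l(\cos\theta)^2\le2/(\pi\ell\sin\theta)$ for $0<\theta<\pi$.
\item[(S2)] For $x>0$, $|J_0(x)|\le\sqrt{2/(\pi x)}$ \cite[\S7.31]{Sz}. For integers $k\ge1$ we have the elementary bound $|J_k(x)|\le x/2$ and Landau's bound $|J_k(x)|\le0.786\,x^{-1/3}$ \cite{La}.
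\item[(S3)] With $\cos\gamma=\cos^2\theta+\sin^2\theta\cos\varphi$, the addition theorem for spherical harmonics gives
\[
\Wd lk0(\cos\theta)^2=\frac1\pi\int_0^\pi P_l(\cos\gamma)\cos k\varphi\,d\varphi .
\]
For $k\ge1$, the orthogonality relation in the order gives $\int_{-1}^1\Wd lk0(x)^2(1-x^2)^{-1}dx=1/k$.
\item[(S4)] Coupling with spin one \cite{Ed} shows that, for $l\ge1$, the functions $Y_l=\sqrt{2\ell}\,\Wd lkn$ satisfy
\[
xY_l=\alpha_{l+1}Y_{l+1}+\frac{kn}{\lambda_l}Y_l+\alpha_lY_{l-1},\qquad
\alpha_l=\frac{\sqrt{(l^2-k^2)(l^2-n^2)}}{l\sqrt{4l^2-1}} .
\]
\item[(S5)] Hoeffding's inequality \cite{Ho}: if $X_j$ are independent real random variables with mean zero and $|X_j|\le b_j$, then $\Pr(|\sum_jX_j|\ge s)\le2\exp\big(-s^2/(2\sum_jb_j^2)\big)$.
\end{itemize}
\end{document}
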